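# A Short Proof of the Optimal Bounds for Noisy Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Wang, Ghaddar, Jiao and Wang (2023a) determined, up to absolute constants, the expected number of noisy queries needed to compute OR, MAX, SEARCH and SORT on $K$ elements, with noise probability $p$ and error probability $\delta$. We give a short, self-contained proof of their theorem over its whole parameter range. All four upper bounds rest on one elimination rule, whose cost is read off from a product of weights and whose error is bounded by Markov's inequality. All four lower bounds rest on one standard change of measure, proved by Jensen's inequality. The algorithms meet their budgets on every run, so the same bounds are tight in the fixed-length model, a case that Zhu et al. left open.

## I. Introduction

Feige et al. (1994) asked how many queries it takes to compute a function with error probability $\delta$ when each answer is independently wrong with probability $p$. Their examples include:

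- OR: deciding whether any of $K$ bits equals 1, by reading bits;
- MAX: finding the largest of $K$ numbers, by comparisons;
- SEARCH: locating a number in a sorted list of length $K$, by comparisons;
- SORT: ordering $K$ numbers, by comparisons.

The main theorem of Zhu et al. (2023a, Theorem VI.1) gives the optimal expected number of adaptive queries for each problem, jointly in $K$, $p$ and $\delta$. Table I lists the bounds.

| Problem | Matching bound | Proved here in |
|---|---|---|
| OR | $\Theta\big(\frac{K}{1-H(p)}+\frac{K\log(1/\delta)}{D_{\mathsf{KL}}(p\Vert 1-p)}\big)$ | Section II |
| MAX | $\Theta\big(\frac{K}{1-H(p)}+\frac{K\log(1/\delta)}{D_{\mathsf{KL}}(p\Vert 1-p)}\big)$ | Section III |
| SEARCH | $\Theta\big(\frac{\log K}{1-H(p)}+\frac{\log(1/\delta)}{D_{\mathsf{KL}}(p\Vert 1-p)}\big)$ | Section IV |
| SORT | $\Theta\big(\frac{K\log K}{1-H(p)}+\frac{K\log(K/\delta)}{D_{\mathsf{KL}}(p\Vert 1-p)}\big)$ | Section V |

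*Table I. Adaptive query complexity for $\delta<0.49$. Here $H$ is the binary entropy in bits.*

The existing proof has several layers. For OR and MAX, it runs a sequential test, analysed by optional stopping, inside a knockout tournament whose rounds have different confidence levels. For SEARCH, and hence for SORT, it imports an algorithm from another paper. Its lower bounds combine Le Cam's lemma, the Bretagnolle–Huber inequality, Fano's inequality and two cited lemmas on stopping times.

Our main simplification is easiest to see for MAX. Give every element weight 1, and repeatedly compare *any* two surviving elements. Multiply the winner's weight by $2(1-p)$ and the loser's by $2p$, and discard an element when its weight falls to $\delta$ or below. Each comparison multiplies the product of the weights by $4p(1-p)<1$, which bounds the number of comparisons. The reciprocal weight of the true maximum always has mean 1, so the maximum is discarded with probability at most $\delta$.

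This argument needs no rounds, inner test, error schedule or union bound. The same rule computes OR. Applied to three hypotheses, it also reduces SEARCH to a short halving argument.

### A. Related Work

**Noisy searching.** Querying a weighted median goes back to Horstein (1963) and Burnashev and Zigangirov (1974), and the variable-length lower bound to Burnashev (1976). Zhu et al. (2023a) take their upper bound from Gu and Xu (2023), who find the sharp constant for fixed $p$ by building on the algorithm of Dereniowski et al. (2025). We borrow from this line of work the weighted median and the idea of tracking the weight outside one position. We replace Bayesian updates by halving, as in Littlestone and Warmuth (1994).

**Noisy sorting and max selection.** The tournament for MAX and the reduction of sorting to searching are in Feige et al. (1994). Zhu et al. (2023b) obtain sharp constants for OR and MAX, still using the tournament as a subroutine.

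Our elimination rule has several relatives. Ravikumar et al. (1987) discard an element after a fixed number of losses when the number of lies is bounded. Chen and Frazier (2017) and Assadi and Wang (2020) let an element carry a score from one opponent to the next. Our weights are likelihood ratios against a fair coin, so their error bound is the classical one of Wald (1945). The step we have not seen elsewhere is to play these ratios against each other, so that their product falls deterministically.

**OR and best arm identification.** The simplest earlier OR algorithm we know is that of Gu et al. (2025), which applies an asymmetric sequential test to each bit in turn. It handles all threshold functions, with sharp expected cost as $\delta\to0$, but does not address MAX. The general lower bound of Gu et al. (2026) concerns Boolean functions at constant $p$ and $\delta$.

Our lower bounds use only known ideas. The change of measure is that of Kaufmann et al. (2016) for best arm identification. The hard inputs for OR and MAX are those of Zhu et al. (2023a). Comparing with pure noise in place of Fano's inequality is familiar from channel coding (Polyanskiy et al., 2010).

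### B. Problem Definition and Preliminaries

For OR, the input consists of bits $X_1,\dots,X_K$, and a query reads one of them. For MAX and SORT, the $X_i$ are distinct reals, and a query compares two of them. The required outputs are the index of the largest element and the sorting permutation, respectively.

For SEARCH, we are given $X_1<\dots<X_K$ and a further number $X$. We seek $\theta\in\{0,\dots,K\}$ with $X_\theta<X<X_{\theta+1}$, where $X_0=-\infty$ and $X_{K+1}=\infty$. A query compares $X$ with some $X_i$, so it asks whether $\theta\ge i$.

Each answer is flipped independently with known probability $p\in(0,1/2)$. (For $p>1/2$, negate the answers.) In the theorems, $K\ge2$ and $0<\delta<0.49$. Logarithms are natural unless marked, and the constants in $\lesssim$, $\gtrsim$, $\asymp$ and $\Theta$ are absolute.

An algorithm is *$\delta$-correct* if, on every input, it returns the right value with probability at least $1-\delta$. Let $T$ be its number of queries. We call $B$ a *matching bound* for a problem if both of the following hold:

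- some deterministic $\delta$-correct algorithm has $T\lesssim B$ for every sequence of answers;
- every $\delta$-correct algorithm, even a randomized one, has $\mathbb E_x[T]\gtrsim B$ on some input $x$.

In lower bounds we assume $\mathbb E_x[T]<\infty$ for all $x$, since otherwise there is nothing to prove.

Write $D_{\mathsf{KL}}(a\Vert b)$ for the divergence between $\mathsf{Bern}(a)$ and $\mathsf{Bern}(b)$, and set

$$
I=D_{\mathsf{KL}}(p\Vert\tfrac12)=(1-H(p))\log2,\qquad D=D_{\mathsf{KL}}(p\Vert1-p),
$$

$$
G=\log\frac1{4p(1-p)},\qquad L(\delta)=1+\frac{\log(2/\delta)}{G}.
$$

Lemma A.1 in the Appendix compares these quantities and gives

$$
I\le D\asymp G,\qquad 1+\frac1G\asymp\frac1I,\qquad L(\delta)\asymp\frac1I+\frac{\log(1/\delta)}{D}.\tag{1}
$$

The Appendix also proves the change of measure, Lemma A.2. No result from the cited papers is assumed.

## II. Computing the OR Function

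**Theorem 1.** *$KL(\delta)$ is a matching bound for OR.*

We prove each half in a general form that the later sections reuse.

### A. Upper Bound

A *hypothesis* is a statement about the input, together with a *label*. Two hypotheses are *opposed* on a query if one implies that its noiseless answer is 0 and the other implies that it is 1.

> **Algorithm 1: Elimination**
>
> **Input:** $\delta\in(0,1)$ and $n$ hypotheses, such that any two with different labels are opposed on some query.
>
> 1. Give every hypothesis weight 1. Call a hypothesis *alive* if its weight exceeds $\delta$.
> 2. While two living hypotheses have different labels, pick any such pair and make one query on which they are opposed. Multiply the weight of the one that predicted the observed answer by $2(1-p)$, and the weight of the other by $2p$.
> 3. Return the common label of the living hypotheses.

Since $2(1-p)>1$, some hypothesis is always alive.

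**Lemma 2.** *Algorithm 1 makes at most $nL(\delta)$ queries, whatever the answers. If a hypothesis $h$ is true, the algorithm returns the label of $h$ with probability at least $1-\delta$.*

*Proof.* Only living hypotheses are updated, so every weight stays above

$$
2p\delta\ \ge\ e^{-G}\delta/2\ =\ e^{-GL(\delta)}.
$$

Each query multiplies the product of all $n$ weights by $4p(1-p)=e^{-G}$. After $t$ queries we therefore have $e^{-Gt}\ge e^{-nGL(\delta)}$, so $t\le nL(\delta)$.

Let $w$ be the weight of $h$. Whenever $h$ is picked, its prediction is observed with probability $1-p$, regardless of the past. Thus $1/w$ is multiplied by a factor with conditional mean

$$
\frac{1-p}{2(1-p)}+\frac{p}{2p}=1.
$$

Other steps leave $w$ unchanged, and the number of steps is bounded. Hence $\mathbb E[1/w]=1$ at the end. By Markov's inequality, $\mathbb P(w\le\delta)\le\delta$. If $w>\delta$, then $h$ is alive and its label is returned. ∎

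For OR, take the $K$ hypotheses "$X_i=1$", each with label 1, and the hypothesis "all bits are 0", with label 0. The last is opposed to "$X_i=1$" on the query that reads bit $i$. At least one hypothesis is true, and every true hypothesis has the correct label. By Lemma 2, $(K+1)L(\delta)$ queries suffice.

### B. Lower Bound

**Lemma 3.** *Fix a $\delta$-correct algorithm for a function $f$, and inputs $x,y$ with $f(x)\ne f(y)$. Let $S$ be the set of queries whose noiseless answers differ on $x$ and $y$. Then the number $T_S$ of queries made from $S$, counting repetitions, satisfies $\mathbb E_x[T_S]\gtrsim L(\delta)$.*

*Proof.* Run the algorithm on $x$ and on $y$ with the same internal randomness and the same noise. With probability at least $1-2\delta$, both runs are correct and therefore differ. They agree until a query in $S$ is made, so $\mathbb E_x[T_S]\ge1-2\delta>0.02$.

Next, the output $f(x)$ has probability at least $1-\delta$ on $x$ and at most $\delta$ on $y$. Lemma A.2 gives

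$$
D\,\mathbb E_x[T_S]\ \ge\ D_{\mathsf{KL}}(1-\delta\Vert\delta)\ \gtrsim\ \log(2/\delta).\tag{2}
$$

The last step holds because the ratio of its two sides is continuous and positive on $(0,0.49]$ and tends to 1 as $\delta\to0$. Since $D\asymp G$, the two bounds together prove the lemma. ∎

For OR, let $x$ be the all-zero input, and let $y$ have a single 1, in position $i$. Lemma 3 shows that on input $x$, bit $i$ is read $\gtrsim L(\delta)$ times in expectation. Summing over $i$ completes the proof of Theorem 1. ∎

*Remark.* Lemma A.1, with $\delta$ in place of $p$, gives $D_{\mathsf{KL}}(1-\delta\Vert\delta)\ge\log\frac1{4\delta}$. Summing the first inequality of (2) over the bits thus also recovers the explicit bound $\delta\ge\frac14\exp(-D\,\mathbb E_x[T]/K)$ of Zhu et al. (2023a, Theorem II.1). Unlike that bound, (2) remains informative for $\delta\ge1/4$.

## III. Computing the MAX Function

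**Theorem 4.** *$KL(\delta)$ is a matching bound for MAX.*

*Proof.* Give the hypothesis "$X_i$ is the largest" the label $i$. Hypotheses $i$ and $j$ are opposed on the comparison of $X_i$ with $X_j$. By Lemma 2, $KL(\delta)$ queries suffice.

For the lower bound, let $x=(1,2,\dots,K)$. For $i<K$, form $y^{(i)}$ by raising the $i$-th entry to $K+1$. This changes the index of the maximum, and it alters exactly the comparisons of $i$ with the indices $j>i$. These $K-1$ sets of comparisons are disjoint, so Lemma 3 gives $\mathbb E_x[T]\gtrsim(K-1)L(\delta)$. ∎

## IV. Computing the SEARCH Function

**Theorem 5.** *$(\log K)/I+L(\delta)$ is a matching bound for SEARCH.*

### A. Upper Bound

For a position $m$, consider the hypotheses "$\theta<m$", "$\theta=m$" and "$\theta>m$", with distinct labels, omitting any that is impossible. Any two are opposed on a comparison of $X$ with $X_m$ or $X_{m+1}$. Algorithm 1 therefore selects the true one with error probability at most $q$, using at most $3L(q)$ queries.

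> **Algorithm 2: Search** (for any $K\ge1$)
>
> 1. Set $r=\lceil\log_2(K+1)\rceil$ and $q=\delta^{1/r}/64$. Give each position $j\in\{0,\dots,K\}$ mass $u_j=1$.
> 2. Repeat for $6r$ rounds:
>    - Choose $m$ such that $\{j\le m\}$ and $\{j\ge m\}$ each carry at least half of the total mass.
>    - Run Algorithm 1 with error $q$ on "$\theta<m$", "$\theta=m$" and "$\theta>m$".
>    - Halve the mass of every position that the selected hypothesis excludes.
> 3. Return a position of largest mass.

Call a round *good* if it selects the true hypothesis, and *bad* otherwise. Given the past, each round is bad with probability at most $q$. So the probability of $r$ or more bad rounds is at most $\binom{6r}{r}q^r\le(64q)^r=\delta$.

The mass $Z=\sum_{j\ne\theta}u_j$ of the wrong positions starts below $2^r$ and never increases. A good round leaves $u_\theta$ unchanged and halves positions of total mass at least $Z/2$. Indeed, it halves all the wrong positions if $\theta=m$, and one of the sets $\{j\le m\}$, $\{j\ge m\}$ otherwise. A good round thus multiplies $Z$ by at most $3/4$.

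If fewer than $r$ rounds are bad, then at the end, since $(3/4)^5<1/4$,

$$
Z\ \le\ 2^r(3/4)^{5r}\ <\ 2^{-r}\ \le\ u_\theta,
$$

and the algorithm returns $\theta$. By (1), for every sequence of answers the number of queries is at most

$$
18rL(q)=18\left(r+\frac{r\log128+\log(1/\delta)}{G}\right)\lesssim\frac{\log(K+1)}{I}+\frac{\log(1/\delta)}{D}.\tag{3}
$$

### B. Lower Bound

**Lemma 6.** *If $f$ takes $N\ge2$ values, every $\delta$-correct algorithm for $f$ has $\mathbb E_x[T]\gtrsim(\log N)/I$ on some input $x$.*

*Proof.* Answer every query by a fair coin. Some value $v$ of $f$ is then returned with probability at most $1/N$. On an input $x$ with $f(x)=v$, it is returned with probability at least $0.51$. Lemma A.2 gives

$$
I\,\mathbb E_x[T]\ \ge\ D_{\mathsf{KL}}(0.51\Vert1/N)\ \gtrsim\ \log N,
$$

because the middle term is positive for every $N\ge2$ and is asymptotic to $0.51\log N$. ∎

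For SEARCH, Lemma 6 with $N=K+1$ gives the term $(\log K)/I$. Lemma 3, applied to any two positions, gives the term $L(\delta)$. The larger of the two is at least half their sum, which completes the proof of Theorem 5. ∎

*Remark.* The search theorem of Gu and Xu (2023) used in the original proof is stated for fixed $p$. Bound (3) gives up the sharp leading constant, and holds uniformly as $p\to0$ or $p\to1/2$.

## V. Computing the SORT Function

**Theorem 7.** *$K\big((\log K)/I+L(\delta)\big)$ is a matching bound for SORT.*

*Proof.* Starting from a one-element list, insert the other elements one at a time, using Algorithm 2 with error $\delta/K$. The first wrong insertion, if any, is made into a correctly sorted list. So the total error probability is at most $\delta$. Bound (3) holds for all answers, even after a wrong insertion. Using $I\le D$, the total cost is

$$
\lesssim K\left(\frac{\log K}{I}+\frac{\log(K/\delta)}{D}\right)\lesssim K\left(\frac{\log K}{I}+L(\delta)\right).
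$$

Conversely, sorting finds the maximum, so Theorem 4 gives the term $KL(\delta)$. Lemma 6 with $N=K!\ge K^{K/2}$ gives the term $(K\log K)/I$. ∎

## VI. Matching Bounds for Variable and Fixed Length

The first assertion below is Theorem VI.1 of Zhu et al. (2023a). The second closes, up to absolute constants, the gap they left for adaptive fixed-length algorithms.

**Theorem 8.** *Let $K\ge2$, $0<p<1/2$ and $0<\delta<0.49$. The least worst-case expected number of queries of a $\delta$-correct adaptive algorithm is*

1. $\Theta\Big(\frac{K}{1-H(p)}+\frac{K\log(1/\delta)}{D_{\mathsf{KL}}(p\Vert1-p)}\Big)$ *for OR and for MAX;*
2. $\Theta\Big(\frac{\log K}{1-H(p)}+\frac{\log(1/\delta)}{D_{\mathsf{KL}}(p\Vert1-p)}\Big)$ *for SEARCH;*
3. $\Theta\Big(\frac{K\log K}{1-H(p)}+\frac{K\log(K/\delta)}{D_{\mathsf{KL}}(p\Vert1-p)}\Big)$ *for SORT.*

*The same bounds hold when the number of queries must be fixed in advance.*

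*Proof.* Substitute (1) into Theorems 1, 4, 5 and 7. For SORT, the additional term $(K\log K)/D$ is at most $(K\log K)/I$. The upper bounds hold on every run, so the algorithms can be padded to a fixed length. The lower bounds apply to all algorithms, including those of fixed length. ∎

## VII. Conclusions and Future Work

One elimination rule and one change of measure suffice for the optimal adaptive bounds on all four problems, in both query models. The proof does not give optimal leading constants, and it would be interesting to know whether an equally short argument can. The non-adaptive bounds of Zhu et al. (2023a) are separate results and are not treated here.

## Appendix: Useful Lemmas

**Lemma A.1.** *Let $\varepsilon=1-2p$. Then $I\le G\le D\le2G$, and both $1/I$ and $1+1/G$ lie in $[\varepsilon^{-2},2\varepsilon^{-2}]$. In particular, (1) holds.*

*Proof.* We have $G=-\log(1-\varepsilon^2)$, $D=\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}$ and $I=(D-G)/2$. Hence

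$$
I=\sum_{k\ge1}\frac{\varepsilon^{2k}}{2k(2k-1)},\qquad G=\sum_{k\ge1}\frac{\varepsilon^{2k}}{k},\qquad D=\sum_{k\ge1}\frac{2\varepsilon^{2k}}{2k-1}.
$$

The first claim holds term by term. The series also give $\varepsilon^2/2\le I\le\varepsilon^2$ and $\varepsilon^2\le G\le\varepsilon^2/(1-\varepsilon^2)$. Taking reciprocals proves the second claim. ∎

**Lemma A.2** (Change of measure; cf. Wald, 1945; Kaufmann et al., 2016). *Fix an algorithm and an input $x$ with $\mathbb E_x[T]<\infty$. Let $T_a$ be the number of times query $a$ is made, and let $p_a\in\{p,1-p\}$ be the probability that its answer on $x$ is 1. Let $\mathbb Q$ be the law of the run when each query $a$ instead receives an independent $\mathsf{Bern}(q_a)$ answer, with $0<q_a<1$. Suppose that for some value $v$ and some $\alpha,\beta\in(0,1)$,*

$$
\mathbb P_x(\text{output }v)\ge\alpha\ge\beta\ge\mathbb Q(\text{output }v).
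$$

*Then*

$$
\sum_a\mathbb E_x[T_a]\,D_{\mathsf{KL}}(p_a\Vert q_a)\ \ge\ D_{\mathsf{KL}}(\alpha\Vert\beta).
$$

*Proof.* Let $\ell$ be the log-likelihood ratio of the observed answers, $\mathbb P_x$ against $\mathbb Q$. Under $\mathbb P_x$, each use of query $a$ adds to $\ell$ a term with conditional mean $D_{\mathsf{KL}}(p_a\Vert q_a)$. These terms are bounded and $\mathbb E_x[T]<\infty$, so the left side of the claim equals $\mathbb E_x[\ell]$.

Let $g=\log\frac\alpha\beta$ if the algorithm outputs $v$, and $g=\log\frac{1-\alpha}{1-\beta}$ otherwise, including when it never halts. The first value is at least the second. The assumption therefore gives $\mathbb E_x[g]\ge D_{\mathsf{KL}}(\alpha\Vert\beta)$ and $\mathbb E_{\mathbb Q}[e^g]\le1$.

Conditioning on the internal randomness and summing over the answer sequences on which the algorithm halts, we get

$$
\mathbb E_x\big[e^{g-\ell}\big]=\mathbb E_{\mathbb Q}\big[e^g\,\mathbf 1\{T<\infty\}\big]\le1.
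$$

By Jensen's inequality, $\mathbb E_x[\ell]\ge\mathbb E_x[g]\ge D_{\mathsf{KL}}(\alpha\Vert\beta)$. ∎
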